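\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the smallest eigenvalues of covariance matrices of multivariate spatial processes with singular spectral densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Increasing-domain theory for likelihood estimators requires the smallest eigenvalue of the covariance matrix to stay away from zero. Bachoc and Furrer proved this for multivariate stationary processes observed at separated locations, when the spectral density matrix is nonsingular at every frequency. We show that much less is needed in dimension $d\ge2$. It suffices that this matrix be nonsingular on disjoint concentric spherical shells whose widths satisfy $\sum_j w_j^\sigma=\infty$ for some $\sigma>2$. For isotropic covariance functions with compact support, or with decay $\exp(-\|x\|^\beta)$ for some $\beta>2$, the bound holds if and only if the covariance matrix at lag zero is nonsingular. In that case the spectral density matrix may be singular everywhere. Both results fail at the exponent $2$, in every dimension $d\ge2$.

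\section{Introduction}

This work asks how degenerate the spectrum of a spatial process can be before its covariance matrices cease to be uniformly invertible. Let
\[
\bigl\{Z_k(s): s\in\IR^d,\ 1\le k\le p\bigr\}
\]
be a real, centered, stationary process with matrix covariance function $C=\{c_{k\ell}\}_{1\le k,\ell\le p}$ and spectral density matrix $\hat C$. Each component is observed at finitely many locations, at mutual distance at least $\Delta>0$. Locations of different components may coincide or be arbitrarily close. We look for a positive lower bound on the smallest eigenvalue of the covariance matrix of the observations, independent of their number. Such a bound is a basic ingredient in the increasing-domain analysis of maximum likelihood and tapering \cite{MM,SR,B,FBD}.

In the univariate case, the bound is classical if the spectral density is positive on a ball of radius of order $1/\Delta$. The argument goes back to Ingham \cite{I}, and was developed for kernel interpolation by Narcowich, Ward and Schaback; see \cite[Chapter~12]{W}, and \cite{B} for a statistical version. For $d=p=1$, Ulanovskii and Zlotnikov \cite{UZ} allow locally finite zero sets, and characterize the failure of the bound through crystalline measures. For $p=1$ and $d\ge2$, Theorem~1.6 of the preprint \cite{GMO} asserts that an isotropic spectral density that is positive almost everywhere is enough. That assertion is not correct as stated: Section~\ref{sec:conclusion} gives a counterexample.

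In the multivariate case, Bachoc and Furrer \cite[Theorem~4]{BF} proved the bound when $C$ decays like $\|x\|^{-d-\tau}$, $\tau>0$, and $\hat C(f)$ is nonsingular for all $f$. From the example of the triangular covariance function on the line, they suggested that nonsingularity at all frequencies is in general necessary. This condition excludes the spherical and circular models of geostatistics, whose spectral densities vanish on infinitely many spheres. It also excludes multivariate convolution models driven by one white noise \cite{VB}, for which $\hat C$ has rank at most one.

We prove two results. Theorem~\ref{thm:shells} contains the theorem of \cite{BF}. For $d\ge2$ it requires nonsingularity only on a family of thin spherical shells, which may be arbitrarily far apart, and the exponent in its condition on their widths is optimal. It assumes neither isotropy nor a decay rate. Theorem~\ref{thm:iso} gives a necessary and sufficient condition for a large isotropic class, which includes all continuous isotropic models with compact support: the bound holds exactly when $C(0)$ is nonsingular. Both bounds can be made uniform over compact parametric families. To our knowledge, both results are new for $d\ge2$, even when $p=1$.

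As in \cite{I,B,BF}, we compare $C$ with an auxiliary covariance function whose matrices are close to the identity. The difference lies in how this closeness is proved. For very thin shells, we replace row sums by a count of nearly equal distances between locations. The link between such counts and spherical averages of Fourier transforms is due to Mattila \cite{M}. The count rests on an incidence theorem of Guth, Solomon and Wang \cite{GSW}, which is the only deep result that we quote.

Section~\ref{sec:main} contains the assumptions, the results and their proofs. Section~\ref{sec:conclusion} discusses examples and optimality.

\section{Notation and main results}\label{sec:main}

We write $|x|$ for the maximum norm of a vector, and $\|\cdot\|$ for the Euclidean norm and the associated matrix norm. The smallest eigenvalue of a Hermitian matrix is denoted by $\lambda_1(\cdot)$, and $e_1,\dots,e_p$ is the canonical basis of $\IR^p$. The symbol $\lesssim$ denotes an inequality up to a constant factor. This factor may depend on fixed quantities such as $d$, $p$, $\Delta$ and $\eps$, but never on the locations or on the scale parameters in the proofs.

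\begin{ass}\label{ass:density}
We have $C(x)=\int_{\IR^d}\hat C(f)e^{\imath f\cdot x}\,df$, where $\hat C$ is integrable, is continuous on $\IR^d\setminus\{0\}$, and takes Hermitian positive semi-definite values.
\end{ass}

Call a set $E\subset(0,\infty)$ \emph{ample} if it contains pairwise disjoint bounded open intervals whose lengths $w_1,w_2,\dots$ satisfy
\[
\sum_j w_j^\sigma=\infty\ \text{ for some }\sigma>2\quad(\text{if }d\ge2),
\qquad\qquad \sup_j w_j=\infty\quad(\text{if }d=1).
\]

\begin{ass}\label{ass:shells}
There is an ample set $E$ such that $\lambda_1\{\hat C(f)\}>0$ whenever $\|f\|\in E$.
\end{ass}

The hypotheses of \cite{BF} imply these two assumptions, with $E=(0,\infty)$. The case $d=1$ is essentially Ingham's, and is included for completeness.

Here is a source of ample sets for $d\ge2$. Suppose that $\cZ\subset(0,\infty)$ has $O(R^\alpha)$ points in $[1,R]$, where $1<\alpha<2$. Let $w_j$ be the lengths of the components of $(1,\infty)\setminus(\cZ\cup\IN)$. Then
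\begin{equation}\label{eq:holder}
\sum_j w_j^\sigma=\infty\qquad\text{for }\sigma=\alpha/(\alpha-1)>2.
\end{equation}
Indeed, if $R$ is a power of two, the $O(R^\alpha)$ components in $[R,2R]$ have total length $R$. By H\"older's inequality, they contribute at least a fixed positive amount to the sum. Thus Assumption~\ref{ass:shells} allows $\hat C$ to be singular on $O(R^\alpha)$ spheres of radius at most $R$ centered at the origin, for any $\alpha<2$.

Let $x^{(k)}_1,\dots,x^{(k)}_{n_k}$ be the locations at which $Z_k$ is observed, and fix $\Delta>0$.

\begin{ass}\label{ass:Delta}
For all $k$ and all $i\ne j$, we have $|x^{(k)}_i-x^{(k)}_j|\ge\Delta$.
\end{ass}

A \emph{design} is a choice of $n_1,\dots,n_p\ge1$ and of locations satisfying Assumption~\ref{ass:Delta}. We list its $N=n_1+\dots+n_p$ locations as $s_1,\dots,s_N$, and let $k_a$ be the label of the component to which observation $a$ belongs. The covariance matrix is $\Sigma=\{c_{k_ak_b}(s_a-s_b)\}_{1\le a,b\le N}$. Set
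\[
\lambda_*(C,\Delta)=\inf\lambda_1(\Sigma),
\]
where the infimum runs over all designs.

\begin{thm}\label{thm:shells}
Under Assumptions~\ref{ass:density} and~\ref{ass:shells}, we have $\lambda_*(C,\Delta)>0$ for every $\Delta>0$.
\end{thm}

The proof needs a norm that measures the off-diagonal part of a covariance matrix. A \emph{cell} of $\IR^m$ is a cube $z+[0,1)^m$ with $z\in\IZ^m$. A finite set is \emph{sparse} if it has at most one point in each cell. For $g:\IR^m\to\IR$, let $\cN(g)\in[0,\infty]$ be the least constant such that
\[
\sum_{x\in X}\sum_{y\in Y}|g(x-y)|\,|u_x|\,|v_y|\le\cN(g)\,\|u\|\,\|v\|
\]
for all sparse sets $X,Y$ and all vectors $u,v$. The functional $\cN$ is subadditive, and is monotone in $|g|$. With $\cW(g)=\sum_{z\in\IZ^m}\sup_{|x-z|\le1}|g(x)|$, we have
\begin{equation}\label{eq:young}
\cN(g)\le\cW(g),\qquad \cN(g_1\otimes g_2)\le\cN(g_1)\,\cW(g_2),
\end{equation}
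where $(g_1\otimes g_2)(x',x'')=g_1(x')g_2(x'')$. The first bound is Young's convolution inequality on $\IZ^m$. For the second, group the points according to the cell that contains $x''$. Each group projects injectively onto a sparse set in the variable $x'$. Apply the definition of $\cN(g_1)$ to each pair of groups, and then Young's inequality.

The list of locations of a design splits into at most $\kappa=p\lceil1/\Delta\rceil^d$ sparse sets. By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:kappa}
\sum_{a,b=1}^N|g(s_a-s_b)|\,|v_a|\,|v_b|\le\kappa\,\cN(g)\,\|v\|^2,\qquad v\in\IR^N.
\end{equation}

We use the following result of Guth, Solomon and Wang \cite[Theorems~1.3 and~4.1]{GSW}.

\medskip\noindent{\bf Incidence theorem.} {\it Fix $A\ge1$ and $\eps>0$, and let $1\le W\le\delta^{-1}$. Let $\mathbb T$ be a set of tubes of length $1$ and radius $\delta$, contained in the ball of radius $2$ centered at the origin of $\IR^3$. Suppose that $W^4/A\le\#\mathbb T\le AW^4$, and that the $(1/W)$-neighborhood of any line contains at most $A$ of the tubes. If $r>\max(\delta^{2-\eps}\#\mathbb T,1)$, then the number of balls of radius $\delta$ centered in $\delta\IZ^3$ that meet at least $r$ tubes is $\lesssim\delta^{-\eps}r^{-2}(\#\mathbb T)^{3/2}$, with a constant depending only on $A$ and $\eps$.}
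\medskip

We pass from distances to lines by the transformation of Elekes and Sharir \cite{ES}, which is also used in \cite{GSW} to study distances in well-spaced sets. Let $u^\perp$ be the image of $u\in\IR^2$ under the rotation by $\pi/2$. For $\omega=(x,y)\in\IR^2\times\IR^2$, put
\[
\Gamma_\omega(t)=x+y+t(y-x)^\perp,\qquad t\in\IR.
\]
Given $W$, say that $\omega$ and $\omega'$ are \emph{incident} if $\|\Gamma_\omega(t)-\Gamma_{\omega'}(t)\|\le1/W$ for some $t\in[-1,1]$. Let $I(\cL,\cL')$ be the number of incident pairs in $\cL\times\cL'$.

\begin{lem}\label{lem:lines}
Let $\eps>0$, and let $W\ge10$ and $n\ge1$ be integers. If $\cL,\cL'\subset[-W,W)^4$ are sparse and have at most $n$ points each, then $I(\cL,\cL')\lesssim W^{2+\eps}n$.
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:full}
I(\cL,\cL')\lesssim W^{6+\eps}\qquad\text{for all sparse }\cL,\cL'\subset[-2W,2W)^4.
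\end{equation}
By adding points, we may assume that both sets meet every cell of this cube. Let $\delta=W^{-2}$. For $\omega\in\cL\cup\cL'$, consider the line
\[
t\mapsto\bigl(\Gamma_\omega(t)/(100W),\ t/4\bigr)\in\IR^3 .
\]
Its unit segment centered at $t=0$ contains all the points with $|t|\le1$. Let $\mathbb T$ be the set of tubes of radius $\delta$ around these segments. The tubes lie in the ball of radius $2$, make an angle less than $\pi/12$ with the third axis, and satisfy $(4W)^4\le\#\mathbb T\le2(4W)^4$.

If the tubes of $\omega$ and $\omega'$ lie within $1/W$ of the same line, then $\Gamma_\omega(t)-\Gamma_{\omega'}(t)=O(1)$ for $t=0$ and $t=1$. The map $\omega\mapsto(\Gamma_\omega(0),\Gamma_\omega(1))$ is a linear isomorphism, so $\omega-\omega'=O(1)$. By sparseness, the incidence theorem applies with an absolute constant $A$.

The axes of an incident pair pass within $\delta/100$ of each other. Hence some ball $B$ of radius $\delta$ centered in $\delta\IZ^3$ meets both tubes. Therefore $I(\cL,\cL')\le\sum_B r(B)^2$, where $r(B)$ is the number of tubes meeting $B$. Only $O(W^6)$ balls have $r(B)>0$, so those with $r(B)\le1024W^{2\eps}$ contribute $O(W^{6+4\eps})$. The larger values of $r(B)$ fall into $O(\log W)$ dyadic ranges. By the incidence theorem, each range contributes $O(W^{6+2\eps})$. Since $\eps$ is arbitrary, \eqref{eq:full} follows.

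To gain the factor $n/W^4$ we superpose random translates, a device familiar from the work of Stein \cite{S}. Let $\cL,\cL'$ be as in the lemma, and let $m=\lceil W^4/(4n)\rceil$. Take independent vectors $\zeta_1,\dots,\zeta_m$, uniform on $\{1,\dots,W\}^4$. Discard a point of $\cL+\zeta_i$ if its cell meets $\cL+\zeta_j$ for some $j\ne i$, and proceed likewise with $\cL'$. The remaining points form two sparse subsets of $[-2W,2W)^4$.

Each point is discarded with probability at most $(m-1)n/W^4\le1/4$. Since $\Gamma_\omega$ is linear in $\omega$, a common translation preserves incidence. The expected number of remaining incident pairs is thus at least $mI(\cL,\cL')/2$. By \eqref{eq:full}, we get $I(\cL,\cL')\lesssim W^{6+\eps}/m\lesssim W^{2+\eps}n$.
\end{proof}

\begin{lem}\label{lem:radial}
Let $\eps>0$, let $D\ge1$ be an integer, and let $\phi$ be a real $C^1$ function on $[D,2D]$. Define $g(x)=\phi(\|x\|)\one_{\{D\le\|x\|\le2D\}}$ on $\IR^2$. Then
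\[
\cN(g)^2\lesssim D^{2+\eps}\int_D^{2D}\bigl\{D\phi(t)^2+|\phi(t)\phi'(t)|\bigr\}\,dt,
\]
with a constant depending only on $\eps$.
\end{lem}

\begin{proof}
Tile the plane by half-open squares of side $2D$ with integer vertices. If $g(x-y)\ne0$, then $x$ and $y$ lie in equal or neighboring squares. At the cost of a factor $9$, it is therefore enough to consider sparse sets $X,Y\subset[-W,W)^2$, where $W=10D$. Cut $[D,2D]$ into intervals $U_i$ of length $1/(2W)$, and let $\phi_i=\sup_{U_i}|\phi|$. Then
\begin{equation}\label{eq:sobolev}
\sum_i\phi_i^2\le\int_D^{2D}\bigl(2W\phi^2+2|\phi\phi'|\bigr)\,dt.
\end{equation}

Fix subsets $X'\subset X$ and $Y'\subset Y$, and one of the four closed quadrants $Q$. Let $\nu_i$ be the number of $(x,y)\in X'\times Y'$ with $y-x\in Q$ and $\|y-x\|\in U_i$. Suppose that $(x,y)$ and $(x',y')$ are both counted by $\nu_i$, and put $z=y-x$ and $z'=y'-x'$. Then $z\cdot z'\ge0$, and
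\[
\Gamma_{(x,y')}(t)-\Gamma_{(y,x')}(t)=z'-z+t(z+z')^\perp .
\]
Choose $t$ so that this vector is parallel to $z+z'$. Then $|t|\le\|z'-z\|/\|z+z'\|\le1$, and the vector has norm
\[
\frac{\bigl|\|z'\|^2-\|z\|^2\bigr|}{\|z+z'\|}\le\sqrt2\,\bigl|\|z'\|-\|z\|\bigr|\le\frac1W .
\]
So $(x,y')$ and $(y,x')$ are incident. The sets $X'\times Y'$ and $Y'\times X'$ are sparse and have the same size. Lemma~\ref{lem:lines} gives
\[
\sum_i\nu_i^2\le I(X'\times Y',Y'\times X')\lesssim W^{2+\eps}\,\#X'\,\#Y'.
\]
Applying the Cauchy--Schwarz inequality to $\sum_i\phi_i\nu_i$ and summing over the quadrants, we obtain
\begin{equation}\label{eq:restricted}
\sum_{x\in X'}\sum_{y\in Y'}|g(x-y)|\lesssim W^{1+\eps/2}\Bigl(\sum_i\phi_i^2\Bigr)^{1/2}(\#X')^{1/2}(\#Y')^{1/2}.
\end{equation}

Given vectors $u$ and $v$, use \eqref{eq:restricted} with $X'=\{x:|u_x|>t\}$ and $Y'=\{y:|v_y|>t'\}$, and integrate over $t,t'>0$. If $u_{(1)}\ge u_{(2)}\ge\cdots$ are the ordered values of $|u_x|$, then
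\[
\int_0^\infty\bigl(\#\{x:|u_x|>t\}\bigr)^{1/2}dt=\sum_{j=1}^{\#X}u_{(j)}\bigl(\sqrt j-\sqrt{j-1}\bigr)\lesssim\|u\|\sqrt{\log W}.
\]
The same holds for $v$. Hence $\cN(g)\lesssim W^{1+\eps/2}(\log W)(\sum_i\phi_i^2)^{1/2}$. Since $\eps$ is arbitrary, the lemma follows from \eqref{eq:sobolev}.
\end{proof}

We can now build the auxiliary covariance functions. For a probability density $\hat h$, we write $h(x)=\int\hat h(f)e^{\imath f\cdot x}df$, so that $|h|\le h(0)=1$.

\begin{prop}\label{prop:h}
Let $E$ be ample. There are even $C^\infty$ probability densities $\hat h_1,\hat h_2,\dots$ on $\IR^d$, with compact supports contained in $\{f:\|f\|\in E\}$, such that
\[
\lim_{n\to\infty}\cN\bigl(h_n\one_{\{\|x\|\ge\eta\}}\bigr)=0\qquad\text{for every }\eta>0.
\]
\end{prop}

\begin{proof}
Let $\hat g$ be an even $C^\infty$ probability density supported in the unit ball of $\IR^m$, where $m$ is specified at each use. Since $g$ decreases rapidly, as $\Lambda\to\infty$ we have
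\begin{equation}\label{eq:dilate}
\cW\{g(\Lambda\,\cdot)\}=O(1),\qquad \cW\bigl\{g(\Lambda\,\cdot)\one_{\{\|x\|\ge\eta\}}\bigr\}\to0 .
\end{equation}
Let $r_j$ be the midpoints of the intervals in the definition of an ample set. If $d=1$, take $m=1$ and the functions $g(w_jx/4)\cos(r_jx)$, along a subsequence with $w_j\to\infty$. They have the required properties by \eqref{eq:young} and \eqref{eq:dilate}. From now on, let $d\ge2$.

\smallskip\noindent\emph{Step 1: choice of the shells.}
Without affecting the divergence of $\sum_jw_j^\sigma$, we can shorten the intervals so that $w_j\le1$, and then delete those with $r_j<1$. For $L,R\in\{1,2,4,\dots\}$, let $M=M(L,R)$ be the number of $j$ with
\begin{equation}\label{eq:class}
1/L\le w_j<2/L,\qquad R\le r_j<2R.
\end{equation}
The intervals are disjoint, so $M\le2RL$. Also, $\sum_{L,R}M(L,R)L^{-\sigma}=\infty$. Fix $\sigma'\in(2,\sigma)$. One of the conditions
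\[
\text{(i)}\ \ R\ge L^4\text{ and }M\ge1,\qquad\qquad\text{(ii)}\ \ R<L^4\text{ and }M\ge L^{\sigma'}
\]
holds for infinitely many pairs $(L,R)$. Otherwise, apart from finitely many terms, the last series would be at most $\sum_L4(\log_2L)L^{\sigma'-\sigma}<\infty$.

All limits below are taken along a sequence of distinct pairs satisfying the same condition. In case (i), $R\to\infty$. In case (ii), $L\to\infty$ and $R\ge L^{\sigma'-1}/2$. In both cases $R/L\to\infty$, and we may assume that $R\ge L$.

\smallskip\noindent\emph{Step 2: the plane.}
Let $\psi$ be a $C^\infty$ probability density supported in $[-1/4,1/4]$. Define
\[
\rho(r)=\frac LM\sum_j\psi\{L(r-r_j)\},\qquad \hat\Phi(f)=\frac{\rho(\|f\|)}{2\pi\|f\|},\quad f\in\IR^2,
\]
where the sum is over the $j$ satisfying \eqref{eq:class}. Both functions are probability densities. The summands have disjoint supports in $E\cap[R/2,3R]$, so $\rho\lesssim L/M$. We have $\Phi(x)=\phi(\|x\|)$, where $\phi(t)=\int\rho(r)J_0(rt)\,dr$ and $J_0$ is the Bessel function. Plancherel's formula for $\Phi$ and its gradient gives
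\begin{equation}\label{eq:L2}
\int_0^\infty\phi(t)^2\,t\,dt=\int\frac{\rho(r)^2}{r}\,dr\lesssim\frac{L}{MR},\qquad
\int_0^\infty\phi'(t)^2\,t\,dt=\int\rho(r)^2\,r\,dr\lesssim\frac{LR}{M}.
\end{equation}
Moreover, for each fixed integer $q\ge2$,
\begin{equation}\label{eq:pointwise}
|\phi(t)|\lesssim(Rt)^{-1/2}\min(1,L/t)^q,\qquad t>0.
\end{equation}
For $t\le L$, this follows from $|J_0(u)|\lesssim u^{-1/2}$. For $t>L$, use the standard representation $J_0(u)=\operatorname{Re}\{e^{\imath u}b(u)\}$, where $|b^{(i)}(u)|\lesssim u^{-1/2-i}$ for $u\ge1/2$, and integrate by parts $q$ times in $r$. Each integration gains a factor $1/t$ and costs a factor $O(L)$.

From \eqref{eq:young} and \eqref{eq:pointwise}, we get $\cN(\Phi\one_{\{\eta\le\|x\|\le1\}})\lesssim(R\eta)^{-1/2}\to0$. In case (i), the same two bounds give
\[
\cN\bigl(\Phi\one_{\{\|x\|\ge1\}}\bigr)\lesssim R^{-1/2}L^{3/2}\le R^{-1/8}\to0.
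\]
In case (ii), choose $\eps>0$ with $(1+\eps)(2+\eps)<\sigma'$, and put $T=L^{1+\eps}$. For $q$ large enough, they give
\[
\cN\bigl(\Phi\one_{\{\|x\|\ge T\}}\bigr)\lesssim T^{3/2}L^{-\eps q}\to0 .
\]
The remaining region $1\le\|x\|\le T$ is covered by $O(\log L)$ annuli $D\le\|x\|\le2D$, where $D\le T$ is a power of two. By Lemma~\ref{lem:radial}, \eqref{eq:L2} and $L\le\min(R,T)$,
\[
\cN\bigl(\Phi\one_{\{D\le\|x\|\le2D\}}\bigr)^2\lesssim D^{2+\eps}\,\frac LM\Bigl(\frac1R+\frac1D\Bigr)\le\frac{2T^{2+\eps}}M\le2L^{(1+\eps)(2+\eps)-\sigma'}.
\]
The total contribution of these annuli therefore tends to zero. In both cases, we have proved that
\begin{equation}\label{eq:plane}
\cN\bigl(\Phi\one_{\{\|x\|\ge\eta\}}\bigr)\to0\ \text{ for every }\eta>0,\qquad \cN(\Phi)=O(1),
\end{equation}
where the second statement also uses $|\Phi|\le1$. For $d=2$, we take $h=\Phi$.

\smallskip\noindent\emph{Step 3: higher dimensions.}
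Let $d\ge3$, $m=d-2$ and $\Lambda=\{R/(8L)\}^{1/2}$, which tends to infinity. For $x=(x',x'')\in\IR^2\times\IR^{d-2}$, put $h(x)=\Phi(x')g(\Lambda x'')$. If $f=(f',f'')$ is in the support of $\hat h$, then
\[
0\le\|f\|-\|f'\|\le\frac{\|f''\|^2}{2\|f'\|}\le\frac{\Lambda^2}R=\frac1{8L}.
\]
So $\|f\|$ is within $3/(8L)<w_j/2$ of some $r_j$ satisfying \eqref{eq:class}, and belongs to $E$. If $\|x\|\ge\eta$, then $\|x'\|\ge\eta/2$ or $\|x''\|\ge\eta/2$. By \eqref{eq:young},
\[
\cN\bigl(h\one_{\{\|x\|\ge\eta\}}\bigr)\le\cN\bigl(\Phi\one_{\{\|x'\|\ge\eta/2\}}\bigr)\,\cW\{g(\Lambda\,\cdot)\}+\cN(\Phi)\,\cW\bigl\{g(\Lambda\,\cdot)\one_{\{\|x''\|\ge\eta/2\}}\bigr\}.
\]
This tends to zero by \eqref{eq:dilate} and \eqref{eq:plane}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shells}]
For a design and a vector $v\in\IR^N$, define
\[
P(f)=\sum_{a=1}^Nv_a\,e^{-\imath f\cdot s_a}\,e_{k_a}.
\]
Assumption~\ref{ass:density} gives $v^t\Sigma v=\int P^*\hat CP\,df$, with a nonnegative integrand. It thus suffices to find a compact set $K\subset\IR^d\setminus\{0\}$ and a constant $c_0>0$ such that
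\begin{equation}\label{eq:local}
\int_KP(f)^*\hat C(f)P(f)\,df\ge c_0\|v\|^2\qquad\text{for all designs and all }v.
\end{equation}
By Proposition~\ref{prop:h}, we can choose $h=h_n$ with $\kappa\,\cN(h\one_{\{\|x\|\ge\Delta\}})\le1/2$. Assumption~\ref{ass:Delta} and \eqref{eq:kappa} then yield
\[
\int\hat h\,\|P\|^2\,df=\sum_{a,b:\,k_a=k_b}v_av_b\,h(s_a-s_b)\ge\frac12\|v\|^2.
\]
Let $K$ be the support of $\hat h$. The function $\lambda_1(\hat C)$ is continuous and positive on $K$. Hence \eqref{eq:local} holds with $c_0=\min_K\lambda_1(\hat C)/(2\max\hat h)$.
\end{proof}

We next turn to isotropic processes, for which $\hat C$ need not be nonsingular anywhere. If $\hat C(f)=F(\|f\|)$, then the matrices $F(r)$ are real and symmetric, because $C$ is real.

\begin{ass}\label{ass:iso}
We have $d\ge2$ and $\hat C(f)=F(\|f\|)$ for $f\ne0$. There is $\alpha\in(1,2)$ such that each real linear combination of the entries of $F$ either vanishes on $(0,\infty)$ or has $O(R^\alpha)$ zeros in $[1,R]$.
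\end{ass}

The constant in $O(R^\alpha)$ may depend on the linear combination. The condition on zeros holds, for instance, when the entries of $F$ are rational functions. Corollary~\ref{cor:decay} gives a criterion stated directly in terms of $C$.

\begin{thm}\label{thm:iso}
Let Assumptions~\ref{ass:density} and~\ref{ass:iso} hold, and let $\Delta>0$. Then $\lambda_*(C,\Delta)>0$ if and only if $C(0)$ is nonsingular.
\end{thm}

\begin{proof}
Observing all the components at a single point gives $\Sigma=C(0)$, so the condition is necessary. Assume now that $C(0)$ is nonsingular. We prove \eqref{eq:local} by contradiction. If it fails, there are designs and unit vectors, indexed by $m$, whose functions $P_m$ satisfy
\begin{equation}\label{eq:null}
\lim_{m\to\infty}\int_KP_m^*\hat CP_m\,df=0\qquad\text{for every compact }K\subset\IR^d\setminus\{0\}.
\end{equation}
We omit the index $m$ from $s_a$, $k_a$ and $v_a$.

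\smallskip\noindent\emph{Step 1: a limiting matrix.}
Let $\mu_m(\eta)$ be the sum of $|v_a||v_b|$ over the pairs with $\|s_a-s_b\|\le\eta$. It is nondecreasing in $\eta$, and $\mu_m(1)$ is bounded by \eqref{eq:kappa}. After passing to a subsequence, $\mu_m(1/j)$ has a limit $\mu^{(j)}$ for each integer $j\ge1$. These limits decrease to a number $\mu^{(\infty)}$. Take integers $j_m\to\infty$ so slowly that $\mu_m(\eta_m)\to\mu^{(\infty)}$, where $\eta_m=1/j_m$. We may assume that $p\eta_m<\Delta$.

Join two indices $a$ and $b$ if $\|s_a-s_b\|\le\eta_m$, and call the connected components of this graph \emph{clusters}. The locations of a connected set of at most $p+1$ indices are within $p\eta_m<\Delta$ of each other, so their labels $k_a$ are distinct. Consequently, each cluster $S$ has at most $p$ indices, with distinct labels, and has diameter at most $p\eta_m$. Put
\[
b_S=\sum_{a\in S}v_ae_{k_a}\in\IR^p,\qquad G_m=\sum_Sb_Sb_S^t .
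\]
The matrix $G_m$ is positive semi-definite, with trace $\|v\|^2=1$. Along a further subsequence, $G_m\to G$. (In the language of diffraction theory \cite{H}, $G$ plays the role of the atom at the origin of an autocorrelation measure.) Let $\Pi\ne0$ be the orthogonal projector onto the range of $G$, and let $\gamma$ be the smallest positive eigenvalue of $G$.

\smallskip\noindent\emph{Step 2: the kernel of $G$ is negligible.}
Let $u\in\IR^p$ be a unit vector with $Gu=0$, and let $g_0(x)=e^{-\|x\|^2}$. Then
\[
\int\hat g_0\,|u^tP_m|^2\,df=\sum_{a,b}u_{k_a}v_a\,u_{k_b}v_b\,g_0(s_a-s_b).
\]
Select a location $y_S$ in each cluster $S$, and replace $s_a$ by $y_S$ for all $a\in S$. This changes $g_0(s_a-s_b)$ by $O(\eta_me^{-\|s_a-s_b\|})$. Using \eqref{eq:kappa} twice, we find that the sum equals
\[
\sum_{S,S'}(u^tb_S)(u^tb_{S'})\,g_0(y_S-y_{S'})+O(\eta_m)\le\kappa\,\cN(g_0)\,u^tG_mu+O(\eta_m),
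\]
which tends to zero. The Gaussian $\hat g_0$ is bounded away from zero on compact sets, so $P_m-\Pi P_m\to0$ in $L^2(K)$ for every compact $K$. Since $\hat C$ is locally bounded away from the origin, \eqref{eq:null} implies
\begin{equation}\label{eq:null2}
\lim_{m\to\infty}\int_KP_m^*\,\Pi\hat C\Pi\,P_m\,df=0\qquad\text{for every compact }K\subset\IR^d\setminus\{0\}.
\end{equation}

\smallskip\noindent\emph{Step 3: an ample set of radii.}
Let $\tau(r)=\tr\{\Pi F(r)\Pi\}\ge0$. This function is not identically zero, because
\[
\int\tau(\|f\|)\,df=\tr\{\Pi C(0)\Pi\}>0.
\]
Where $\tau(r)>0$, put $B(r)=\Pi F(r)\Pi/\tau(r)$. This matrix is positive semi-definite with trace one, so its entries lie in $[-1,1]$. Fix an integer $q\ge2p/\gamma$, and consider the finitely many functions
\[
\tau\qquad\text{and}\qquad(\Pi F\Pi)_{k\ell}-(i/q)\tau,\quad 1\le k,\ell\le p,\quad i=-q,\dots,q .
\]
Let $\cZ$ be the union of the zero sets of those that do not vanish identically. By Assumption~\ref{ass:iso}, $\cZ$ has $O(R^\alpha)$ points in $[1,R]$.

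On each component of $(1,\infty)\setminus(\cZ\cup\IN)$ we have $\tau>0$. By continuity, each entry of $B$ stays there in one interval $[i/q,(i+1)/q]$. There are finitely many ways to assign such intervals to the entries. By \eqref{eq:holder}, the components with one particular assignment form an ample set $E$. Fix $r_0\in E$, and let $B_0=B(r_0)$. Then
\begin{equation}\label{eq:B}
\|B(r)-B_0\|\le p/q\le\gamma/2\quad(r\in E),\qquad \tr(B_0G)\ge\gamma\tr(B_0\Pi)=\gamma.
\end{equation}

\smallskip\noindent\emph{Step 4: the contradiction.}
Apply Proposition~\ref{prop:h} to $E$, and define
\[
H_{n,m}=\int\hat h_n\,P_mP_m^*\,df=\sum_{a,b}h_n(s_a-s_b)\,v_av_b\,e_{k_a}e_{k_b}^t .
\]
Fix $n$ and $j$, and let $m\to\infty$. The pairs within a cluster contribute $G_m+o(1)$, since $h_n$ is continuous and $h_n(0)=1$. The pairs in different clusters at distance at most $1/j$ contribute at most $\mu_m(1/j)-\mu_m(\eta_m)$ in norm. The other pairs are controlled by \eqref{eq:kappa}. Thus
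\[
\limsup_{m\to\infty}\|H_{n,m}-G\|\le\mu^{(j)}-\mu^{(\infty)}+\kappa\,\cN\bigl(h_n\one_{\{\|x\|\ge1/j\}}\bigr).
\]
The right side can be made arbitrarily small by choosing first $j$ and then $n$. By \eqref{eq:B} and $\tr G=1$, there is therefore an $n$ such that, for all large $m$,
\[
\int\hat h_n(f)\,P_m(f)^*B(\|f\|)P_m(f)\,df\ \ge\ \tr(B_0H_{n,m})-\frac\gamma2\tr H_{n,m}\ \ge\ \frac\gamma4 .
\]
On the other hand, $\hat h_n(f)/\tau(\|f\|)$ is bounded on the compact support of $\hat h_n$. So the left side tends to zero by \eqref{eq:null2}. This contradiction proves \eqref{eq:local}.
\end{proof}

\begin{cor}\label{cor:decay}
Let $d\ge2$, and let $C$ be a continuous matrix covariance function that depends only on $\|x\|$. Suppose that $C$ has compact support or, more generally, that $\|C(x)\|\lesssim\exp(-\|x\|^\beta)$ for some $\beta>2$. Then Assumptions~\ref{ass:density} and~\ref{ass:iso} hold. In particular, for every $\Delta>0$, we have $\lambda_*(C,\Delta)>0$ if and only if $C(0)$ is nonsingular.
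\end{cor}

\begin{proof}
The Fourier transform $\hat C$ is continuous, radial and positive semi-definite. Each $\hat c_{kk}$ is integrable, since $c_{kk}$ is continuous, integrable and positive definite. The other entries satisfy $2|\hat c_{k\ell}|\le\hat c_{kk}+\hat c_{\ell\ell}$. Fourier inversion now gives Assumption~\ref{ass:density}.

The formula $F(z)=(2\pi)^{-d}\int C(x)e^{-\imath zx_1}dx$ extends $F$ to an entire function. Let $\alpha=\beta/(\beta-1)\in(1,2)$. Young's inequality gives $|z|\,\|x\|\le\|x\|^\beta/2+A|z|^\alpha$ for some constant $A$, so $\|F(z)\|\lesssim\exp(A|z|^\alpha)$. By Jensen's formula, a linear combination of the entries that is not identically zero has $O(R^\alpha)$ zeros in $\{|z|\le R\}$.
\end{proof}

Likelihood theory needs a bound that is uniform in the parameter. The next statement contains \cite[Theorem~5]{BF}.

\begin{thm}\label{thm:param}
Let $\{C_\theta\}$ be indexed by a compact subset $\Theta$ of a Euclidean space, and let $\hat C_\theta(f)$ be jointly continuous on $\Theta\times(\IR^d\setminus\{0\})$. Suppose that each $C_\theta$ satisfies either the hypotheses of Theorem~\ref{thm:shells}, or those of Theorem~\ref{thm:iso} with $C_\theta(0)$ nonsingular. Then
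\[
\inf_{\theta\in\Theta}\lambda_*(C_\theta,\Delta)>0\qquad\text{for every }\Delta>0.
\]
\end{thm}

\begin{proof}
Fix $\theta_0\in\Theta$. In both cases we have proved \eqref{eq:local} for $C_{\theta_0}$, with some $K$ and $c_0$. By \eqref{eq:kappa}, we also have $\int_K\|P\|^2df\lesssim\int\hat g_0\|P\|^2df\lesssim\|v\|^2$, with $g_0$ as above. As $\theta\to\theta_0$, $\hat C_\theta$ converges to $\hat C_{\theta_0}$ uniformly on $K$. Hence \eqref{eq:local} holds with the constant $c_0/2$ for all $\theta$ in a neighborhood of $\theta_0$. Finitely many such neighborhoods cover $\Theta$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The circular model in $\IR^2$ and the spherical model in $\IR^3$ are multiples of the self-convolution of the indicator of a ball. They are covered by Corollary~\ref{cor:decay}. By Theorem~\ref{thm:param}, the bound is uniform when the variance and the range vary in compact subsets of $(0,\infty)$. More generally, let $d\ge2$, and let $Z_k$ be the convolution of one common white noise with a radial, compactly supported kernel $g_k\in L^2(\IR^d)$. Then $\hat C$ has rank at most one everywhere, while $C(0)$ is the Gram matrix of the kernels. So the bound holds exactly when $g_1,\dots,g_p$ are linearly independent. Geometrically anisotropic versions of these models are covered by a linear change of coordinates.

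The exponents in our results cannot be improved. For $d\ge2$ and $p=1$, consider
\[
\hat c(f)=\sin^2\bigl(\pi\|f\|^2\bigr)\,e^{-\|f\|^2}.
\]
This is a linear combination of the functions $e^{-\zeta\|f\|^2}$ with $\zeta\in\{1,1\pm2\pi\imath\}$. Hence $c$ is isotropic, $c(0)>0$, and $|c(x)|\lesssim e^{-a\|x\|^2}$ for some $a>0$. Take the locations $2\pi\{1,\dots,n\}^d$ and the vector $v=(1,\dots,1)^t$. Dominated convergence and Poisson's summation formula give
\[
\lambda_1(\Sigma)\le\frac{v^t\Sigma v}{n^d}=\sum_{z\in\IZ^d}c(2\pi z)\prod_{i=1}^d\Bigl(1-\frac{|z_i|}n\Bigr)_+\ \xrightarrow[n\to\infty]{}\ \sum_{z\in\IZ^d}c(2\pi z)=\sum_{z\in\IZ^d}\hat c(z)=0 .
\]
Yet $\hat c$ is positive on the shells $\sqrt j<\|f\|<\sqrt{j+1}$, whose widths satisfy $\sum_jw_j^2=\infty$. Its radial profile has at most $R^2$ zeros in $[1,R]$, and a dilation makes $a=1$. Thus Theorem~\ref{thm:shells} fails for $\sigma=2$, Theorem~\ref{thm:iso} fails for $\alpha=2$, and Corollary~\ref{cor:decay} fails for $\beta=2$. Independent copies give the same example for every $p$. Since $\hat c>0$ almost everywhere and all the locations belong to one lattice, this is also the counterexample to \cite[Theorem~1.6]{GMO} announced in the introduction.

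The restriction to $d\ge2$ in Theorem~\ref{thm:iso} and Corollary~\ref{cor:decay} is needed as well. The triangular covariance function on the line has compact support, and the bound fails for it on a regular grid \cite[Section~3]{BF}. Its spectral density is positive on infinitely many disjoint intervals of equal length, which explains why ample sets are defined differently for $d=1$. We do not obtain a necessary and sufficient condition for general anisotropic processes, nor an explicit constant in Theorem~\ref{thm:iso}.

Finally, as noted in \cite{BF}, the Schur product of $\Sigma$ with a correlation matrix has smallest eigenvalue at least $\lambda_1(\Sigma)$. All the lower bounds above therefore hold for tapered covariance matrices, uniformly in the taper.

\end{document}
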